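\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\renewcommand{\subset}{\subseteq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MS}{\mathcal{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cost}{\mathfrak{c}}
\newcommand{\dl}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\SL}[1]{\textup{\textsc{StrongLaw}}$(#1)$}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\smash{Step #1.}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
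\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumptions}[theorem]{Assumptions}

\begin{document}
\title{Critical Exponents for Strong Laws of Large Numbers for Fréchet Mean Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\alpha$-Fréchet means of a random variable $Y$ in a metric space are the minimizers of $q\mapsto\E[d(Y,q)^\alpha-d(Y,o)^\alpha]$. If closed balls are compact, then for every $\alpha>0$ the following strong law holds: for every distribution with the natural moment and every vanishing sequence of tolerances, the sets of empirical near-minimizers converge almost surely in one-sided Hausdorff distance. We determine how much of this statement can remain true without compactness. In every Polish space, the strong law for one exponent implies it for all smaller exponents, so that the space has a critical exponent. Every value in $[0,\infty]$ occurs. The critical exponents of separable Banach spaces are exactly the numbers in $[0,1]\cup\{\infty\}$. For instance, in $L^1[0,1]$ sample medians are always strongly consistent, while all sample Fréchet means can stay away from a unique population mean. For a class of convex or concave transformations of the distance, we show that the strong law for $H_2$ implies the one for $H_1$ in all Polish spaces if and only if $H_1\circ H_2^{-1}$ is concave.
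\end{abstract}

\section{Fréchet Mean Sets Without Compactness}\label{sec:intro}

On the real line, the sample mean and the set of sample medians both obey a strong law of large numbers. The two laws differ in their moment conditions: the first needs $\E[\abs Y]<\infty$, the second needs nothing. Schötz \cite{schoetz22} shows that the same is true in every metric space with compact closed balls, and for every power of the distance. We ask what happens in an arbitrary complete separable space. There, the power also decides whether a strong law holds at all, and it does so in a monotone way.

Let $(\MS,d)$ be a nonempty complete separable metric space, called \emph{Polish} below, and let $o\in\MS$. We work with transformations $H(x)=\int_0^x h(t)\dl t$ of the distance.

\begin{assumptions}\mbox{ }
\begin{itemize}
\item \textsc{Transformation}: The function $h\colon(0,\infty)\to(0,\infty)$ is continuous and monotone. There is $b<\infty$ with $h(2x)\leq b\,h(x)$ for all $x>0$. The function $H$ is finite and unbounded.
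\item \textsc{Moment}: $\E[h(1+d(Y,o))]<\infty$.
\end{itemize}
\end{assumptions}

Denote by $\HH$ the class of all $H$ that fulfill \textsc{Transformation}. Its members are strictly increasing, and each is convex or concave. It contains the Huber loss, $\log(1+x)$, and $x^\alpha$ for all $\alpha>0$. The law $P$ of a $\MS$-valued random variable $Y$ is called \emph{$H$-admissible} if \textsc{Moment} holds. This does not depend on $o$. For concave $H$ every law is admissible. For $H(x)=x^\alpha$ with $\alpha>1$, the condition reads $\E[d(Y,o)^{\alpha-1}]<\infty$.

Let $P$ be $H$-admissible and let $Y,Y_1,Y_2,\dots$ be independent with law $P$. With the cost function $\cost(y,q)=H(d(y,q))-H(d(y,o))$, set
\begin{align*}
F(q)&=\E[\cost(Y,q)]\,, & M&=\argmin_{q\in\MS}F(q)\,,\\
F_n(q)&=\frac1n\sum_{i=1}^n\cost(Y_i,q)\,, & M_n&=\{q\in\MS\mid F_n(q)\leq\inf F_n+\epsilon_n\}\,.
\end{align*}
Here $\epsilon_n\geq0$ are deterministic \emph{tolerances} with $\epsilon_n\to0$. The set $M$ is the \emph{$H$-Fréchet mean set} of $P$. The minimizers of $F_n$ are called \emph{exact sample means}. Convergence is measured by the one-sided Hausdorff distance $d_\subset(A,B)=\sup_{q\in A}d(q,B)$, where $d(q,\emptyset)=\infty$ and $d_\subset(\emptyset,B)=0$.

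\begin{definition}\label{def:sl}\mbox{ }
\begin{enumerate}[label=(\roman*)]
\item The space $\MS$ fulfills \SL{H} if $d_\subset(M_n,M)\to0$ almost surely for every $H$-admissible law and every sequence of tolerances.
\item Let $I(\MS)$ be the set of all $\alpha>0$ such that $\MS$ fulfills \SL{x^\alpha}. The \emph{critical exponent} of $\MS$ is $\alpha^*(\MS)=\sup I(\MS)$, with $\sup\emptyset=0$.
\end{enumerate}
\end{definition}

Part (i) is the conclusion of \cite[Corollaries 4.4, 5.1 (ii), 5.2 (ii)]{schoetz22}. These results assume a compactness property of the sets $M_n$, called \textsc{SampleHeineBorel}, and give $I(\MS)=(0,\infty)$ if closed balls are compact. Without such an assumption, we obtain the following.
\begin{itemize}
\item For $H_1,H_2\in\HH$, \SL{H_2} implies \SL{H_1} in every Polish space if and only if $H_1\circ H_2^{-1}$ is concave (Theorem \ref{thm:compare}). In particular, the strong law for the Fréchet mean implies those for the Huber mean and the median.
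\item The sets $I(\MS)$ of Polish spaces are exactly $\emptyset$, $(0,a)$, $(0,a]$, and $(0,\infty)$, where $0<a<\infty$ (Theorem \ref{thm:intervals}).
\item The critical exponents of separable Banach spaces are exactly the elements of $[0,1]\cup\{\infty\}$ (Theorem \ref{thm:banach}). Moreover, $I(L^1[0,1])=(0,1]$ (Theorem \ref{thm:L1}).
\end{itemize}

\begin{remark}\label{rem:tolerance}
Definition \ref{def:sl} quantifies over all tolerances, and Theorem \ref{thm:compare} uses this. If only $\epsilon_n=0$ is of interest, we obtain a comparison for laws with full support (Corollary \ref{cor:existence}). The counterexamples in sections \ref{sec:compare} and \ref{sec:power} and in $L^1[0,1]$ work for all tolerances, including $\epsilon_n=0$. The counterexamples in the Banach spaces with $\alpha^*<1$ need positive tolerances.
\end{remark}

Ziezold \cite{ziezold77} proves a strong law in outer limit in separable spaces. It says nothing about sequences of sample means without accumulation points. Bhattacharya and Patrangenaru \cite{bp03} prove convergence in one-sided Hausdorff distance if closed balls are compact. Schötz \cite{schoetz22}, Evans and Jaffe \cite{evans24}, and Aveni, Bladt and Mukherjee \cite{aveni24} extend such results to other powers and transformations. Minimizing sequences and strong laws in Banach spaces with good convexity properties are studied in \cite{herrndorf83,cuesta88,lember03}. Tavakoli \cite{tavakoli26} studies existence and non-existence of Fréchet means on Hilbert spheres.

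The closest work is that of Jaffe \cite{jaffe24}. He proves the strong law for exact sample means, for all $\alpha\geq1$ and under the $(\alpha-1)$-moment condition, in every separable space that admits an abstract weak convergence. This covers Hadamard spaces, uniformly convex Banach spaces, and Wasserstein spaces. His condition does not involve $\alpha$, and it forces $\alpha^*=\infty$, see Remark \ref{rem:jaffe}. Our results show that no condition on the space that is free of $\alpha$ can characterize the strong law. We are not aware of earlier results that compare the strong laws for different exponents in general Polish spaces.

Section \ref{sec:seq} translates strong laws into statements about minimizing sequences. Section \ref{sec:compare} compares transformations, section \ref{sec:power} treats powers, and section \ref{sec:banach} treats Banach spaces. Appendix \ref{sec:L1} contains the example $L^1[0,1]$, and appendix \ref{sec:aux} contains standard estimates.

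\section{Minimizing Sequences}\label{sec:seq}

Let $(\MS,d)$ be Polish, $H\in\HH$, and $P$ an $H$-admissible law. By Lemma \ref{lmm:ulln} (appendix), $F$ is continuous and bounded below, and every \emph{minimizing sequence}, i.e., every $(q_k)_{k\in\N}$ with $F(q_k)\to\inf F$, is bounded. Following \cite[Appendix B]{schoetz22}, we say that $F$ has \emph{approachable minimizers} if $d(q_k,M)\to0$ for every minimizing sequence. The sufficiency part of the next lemma is essentially \cite[Theorem B.2]{schoetz22}.

\begin{lemma}\label{lmm:approach}
We have $d_\subset(M_n,M)\to0$ almost surely for every sequence of tolerances if and only if $F$ has approachable minimizers.
\end{lemma}
\begin{proof}
By Lemma \ref{lmm:ulln}, there is a ball $B$ such that, almost surely, $F>1$ and $F_n>1$ outside of $B$ for all large $n$, and $\delta_n=\sup_B\abs{F_n-F}\to0$. As $F(o)=F_n(o)=0$, for large $n$ we get $\abs{\inf F_n-\inf F}\leq\delta_n$ and $F\leq\inf F+\epsilon_n+2\delta_n$ on $M_n$. If $F$ has approachable minimizers, this yields $d_\subset(M_n,M)\to0$.

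Otherwise, there are $\eta>0$ and a minimizing sequence with $d(q_n,M)\geq\eta$ for all $n$. Then $D_n=F_n(q_n)-\inf F_n\to0$ almost surely. Hence, there are tolerances with $\PP(D_n\leq\epsilon_n)\to1$. For these, almost surely $q_n\in M_n$ infinitely often, so that $\limsup_n d_\subset(M_n,M)\geq\eta$.
\end{proof}

\begin{definition}
A sequence $(q_k)_{k\in\N}$ in $\MS$ is \emph{escaping} with \emph{profile} $g\colon\MS\to[0,\infty)$ if it has no convergent subsequence and $d(y,q_k)\to g(y)$ for all $y\in\MS$.
\end{definition}

In Banach space theory, such limits of distance functions are known as types \cite{krivine81}. The functions $d(\cdot,q_k)$ are $1$-Lipschitz and $\MS$ is separable. By a diagonal argument, every bounded sequence has a convergent or an escaping subsequence. The limit of a convergent minimizing sequence lies in $M$. Therefore:
\begin{equation}\label{eq:witness}
\parbox{0.82\textwidth}{If $F$ does not have approachable minimizers, then there is an escaping minimizing sequence with $\inf_k d(q_k,M)>0$.}
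\end{equation}

\begin{lemma}\label{lmm:profile}
Let $(q_k)_{k\in\N}$ be escaping with profile $g$.
\begin{enumerate}[label=(\roman*)]
\item The function $g$ is $1$-Lipschitz, $\abs{g(y)-d(y,q)}\leq g(q)$ for all $y,q\in\MS$, and there are $0<c\leq C<\infty$ with
\[
c\,(1+d(y,o))\leq g(y)\leq C\,(1+d(y,o))\qquad\text{for all }y\in\MS\,.
\]
\item Let $H\in\HH$ and let $P$ be $H$-admissible. Set
\[
\Delta_{H,P}(q)=\int\big(H(d(y,q))-H(g(y))\big)\,P(\mathrm dy)\,.
\]
Then $(q_k)_{k\in\N}$ is minimizing if and only if $\Delta_{H,P}\geq0$ on $\MS$. In this case, $M=\{q\mid\Delta_{H,P}(q)=0\}$.
\item Let $H_1,H_2\in\HH$ have derivatives $h_1,h_2$, and let $P$ be $H_1$-admissible. Assume that $h_1/h_2$ is non-increasing or that $H_2$ is convex. Set
\begin{equation}\label{eq:reweight}
w(y)=\frac{h_1(g(y))}{h_2(g(y))}\,,\qquad \bar w=\int w\dl P\,,\qquad P'(\mathrm dy)=\frac{w(y)}{\bar w}\,P(\mathrm dy)\,.
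\end{equation}
Then $0<\bar w<\infty$, and $P'$ is an $H_2$-admissible law with the same null sets as $P$.
\end{enumerate}
\end{lemma}
\begin{proof}\mbox{ }
\begin{enumerate}[label=(\roman*)]
\item The first two claims and the upper bound follow from the triangle inequality. For every $y$, we have $\limsup_{k,\ell\to\infty}d(q_k,q_\ell)\leq2g(y)$. As $\MS$ is complete and the sequence does not converge, $\inf g>0$. Together with $g(y)\geq d(y,o)-g(o)$, this gives the lower bound.
\item By \eqref{eq:envelope} and dominated convergence, $\Delta_{H,P}(q)=F(q)-\lim_kF(q_k)$.
\item The function $h_1\circ g$ is $P$-integrable. Indeed, it is at most $h_1(c)$ if $H_1$ is concave. If $H_1$ is convex, then by (i) and the doubling condition it is at most a constant times $h_1(1+d(\cdot,o))$. Under the first assumption, $w\leq h_1(c)/h_2(c)$. Under the second one, $w\leq(h_1\circ g)/h_2(c)$. As $w>0$, we get $0<\bar w<\infty$. Admissibility needs to be checked only for convex $H_2$. Then $h_2(1+d(y,o))\leq C'h_2(g(y))$ by (i) and doubling. Hence, $w(y)\,h_2(1+d(y,o))\leq C'h_1(g(y))$, which is $P$-integrable.\qedhere
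\end{enumerate}
\end{proof}

\begin{remark}\label{rem:jaffe}
A weak convergence in the sense of \cite[Definition 2.1]{jaffe24} has three properties. Bounded sequences have weakly convergent subsequences, distances are weakly lower semi-continuous, and weak convergence together with convergence of the distance to one point implies convergence in $d$. If $\MS$ admits one, then no minimizing sequence is escaping. Indeed, a weak limit point $m$ would fulfill $d(\cdot,m)\leq g$, with equality $P$-almost everywhere because $\Delta_{H,P}(m)\geq0$. Then a subsequence would converge. Thus, \SL{H} holds for all $H\in\HH$ in these spaces.
\end{remark}

\section{Comparison of Strong Laws for $H$-Fréchet Mean Sets}\label{sec:compare}

Let $H_1,H_2\in\HH$ have derivatives $h_1,h_2$. Note that $H_1\circ H_2^{-1}$ is concave if and only if $h_1/h_2$ is non-increasing. This is the order in which quasi-arithmetic means are compared \cite[Chapter III]{hlp34}.

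\begin{theorem}\label{thm:compare}\mbox{ }
\begin{enumerate}[label=(\roman*)]
\item Assume that $H_1\circ H_2^{-1}$ is concave. Then every Polish space that fulfills \SL{H_2} fulfills \SL{H_1}.
\item Assume that $H_1\circ H_2^{-1}$ is not concave. Then there is a countable bounded Polish space that fulfills \SL{H_2} but not \SL{H_1}. It carries a law with a unique $H_1$-Fréchet mean such that $d_\subset(M_n,M)$ equals one positive constant for all $n$ and all tolerances.
\end{enumerate}
\end{theorem}

For (i), we change the law so that a given minimizing sequence for $H_1$ becomes one for $H_2$. The weights \eqref{eq:reweight} are those of iteratively reweighted least squares, an idea that goes back to Weiszfeld \cite{weiszfeld37}. Here they are evaluated at a profile rather than at a point of the space. A profile is bounded away from zero, so the weights have no singularity.

\begin{lemma}\label{lmm:reweight}
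Let $\MS$ be Polish and let $h_1/h_2$ be non-increasing. Let $P$ be $H_1$-admissible with $H_1$-Fréchet mean set $M$, and let $(q_k)_{k\in\N}$ be an escaping minimizing sequence with profile $g$. Let $M'$ be the $H_2$-Fréchet mean set of the law $P'$ in \eqref{eq:reweight}.
\begin{enumerate}[label=(\roman*)]
\item The sequence $(q_k)_{k\in\N}$ is minimizing for $H_2$ and $P'$, and $M'\subset M$.
\item If $h_1/h_2$ is strictly decreasing and $m\in M'$, then $d(\cdot,m)=g$ on the support of $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\rho=h_1/h_2$. For $u>0$ and $x\geq0$,
\begin{equation}\label{eq:tangent}
\rho(u)\big(H_2(x)-H_2(u)\big)-\big(H_1(x)-H_1(u)\big)=\int_u^x\big(\rho(u)-\rho(t)\big)h_2(t)\dl t\geq0\,.
\end{equation}
Take $u=g(y)$ and $x=d(y,q)$, and integrate with respect to $P$. This gives
\[
\bar w\,\Delta_{H_2,P'}(q)\geq\Delta_{H_1,P}(q)\geq0\qquad\text{for all }q\in\MS\,.
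\]
Now (i) follows from Lemma \ref{lmm:profile} (ii). For $q=m\in M'$, both inequalities are equalities. If $\rho$ is strictly decreasing, then \eqref{eq:tangent} is strict unless $x=u$. Hence, $d(\cdot,m)=g$ holds $P$-almost everywhere and, by continuity, on the support.
\end{proof}

For part (ii) of the theorem, we use the following spaces.

\begin{definition}
Let $r>0$. Let $B_1,B_2,\dots$ be finite metric spaces of diameter at most $2r$, each with a transitive isometry group. The \emph{block space} is the disjoint union of all $B_j$ and one further point $m$. Distinct points that do not lie in a common block have distance $r$. For $H\in\HH$ and any $y\in B_j$, set
\[
\gamma_j(H)=\frac1{\#B_j}\sum_{q\in B_j}H(d(y,q))-H(r)\,.
\]
\end{definition}

The bound on the diameters gives the triangle inequality. Cauchy sequences are eventually constant, so block spaces are Polish. By transitivity, $\gamma_j(H)$ does not depend on $y$.

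\begin{lemma}\label{lmm:block}
Let $\MS$ be a block space, $H\in\HH$, and $J=\{j\in\N\mid\gamma_j(H)>0\}$.
\begin{enumerate}[label=(\roman*)]
\item If $J$ is finite, then $\MS$ fulfills \SL{H}.
\item If $J$ is infinite, then there is a law with $M=\MS\setminus\bigcup_{j\in J}B_j$ such that, almost surely, $d_\subset(M_n,M)=r$ for all $n$ and all tolerances. Moreover, almost surely, for infinitely many $n$ all exact sample means have distance $r$ from $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a law $P$, the function $G(q)=\E[H(d(Y,q))]-H(r)$ differs from $F$ by a constant.
\begin{enumerate}[label=(\roman*)]
\item On $B_j$, we have $\abs G\leq H(2r)P(B_j)$, which tends to $0$ as $j\to\infty$. Thus, $\inf G\leq0$. If $\inf G<0$, every minimizing sequence eventually stays in a finite set, and hence eventually in $M$.

Let $\inf G=0$. The average of $G$ over $B_j$ is $P(B_j)\gamma_j(H)$. Therefore, $G$ vanishes on $B_j$ for all $j\notin J$, and $G$ takes only finitely many values. Again, every minimizing sequence eventually lies in $M$. Lemma \ref{lmm:approach} yields the claim.
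\item Let $P$ be a mixture of the uniform laws on $B_j$, $j\in J$, with weights $p_j>0$. Then $G=p_j\gamma_j(H)>0$ on $B_j$ for $j\in J$, and $G=0$ elsewhere. This identifies $M$. All points outside of $M$ have distance $r$ from it.

The function $F_n$ takes finitely many values, so $M_n\neq\emptyset$. It is constant on the union of $M$ and all blocks that contain no observation. Some of these blocks have their index in $J$. Hence, $M_n\not\subset M$. Finally, if $Y_n$ is the first observation in its block, then $F_n(Y_n)=F_n(m)-H(r)/n$, and no exact sample mean lies in $M$. This happens infinitely often almost surely.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]\mbox{ }
\begin{enumerate}[label=(\roman*)]
\item Assume that \SL{H_1} fails. By Lemma \ref{lmm:approach} and \eqref{eq:witness}, some $H_1$-admissible law has an escaping minimizing sequence with $\inf_kd(q_k,M)>0$. By Lemma \ref{lmm:reweight}, this sequence is minimizing for $H_2$ and the admissible law $P'$, and $d(q_k,M')\geq d(q_k,M)$. By Lemma \ref{lmm:approach}, \SL{H_2} fails.
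\item Concavity is a local property, and for continuous functions it is equivalent to midpoint concavity. Hence, there are $0<x<r<z\leq2x$ with
\[
\tfrac12H_2(x)+\tfrac12H_2(z)=H_2(r)\,,\qquad\tfrac12H_1(x)+\tfrac12H_1(z)>H_1(r)\,.
\]
Let every block consist of two groups of $N$ points, with distance $x$ within a group and distance $z$ between the groups. Then
\[
\gamma_j(H)=\tfrac12H(x)+\tfrac12H(z)-H(r)-\frac{H(x)}{2N}\,.
\]
For large $N$, we have $\gamma_j(H_2)<0<\gamma_j(H_1)$ for all $j$. Apply Lemma \ref{lmm:block}.\qedhere
\end{enumerate}
\end{proof}

For laws with full support, the mere existence of means for one transformation implies the strong law for every strictly more concave one.

\begin{corollary}\label{cor:existence}
Let $\MS$ be Polish and let $h_1/h_2$ be strictly decreasing. Assume that every $H_2$-admissible law with support $\MS$ has an $H_2$-Fréchet mean. Let $P$ be $H_1$-admissible with support $\MS$. Then its $H_1$-Fréchet mean set $M$ is nonempty and compact, and $d_\subset(M_n,M)\to0$ almost surely for all tolerances.
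\end{corollary}
\begin{proof}
Assume that there is an escaping minimizing sequence, with profile $g$. The law $P'$ has support $\MS$, so there is $m\in M'$. Lemma \ref{lmm:reweight} (ii) gives $g(m)=d(m,m)=0$, which contradicts Lemma \ref{lmm:profile} (i). Thus, every minimizing sequence has a subsequence that converges to a point of $M$. The claims follow from this and Lemma \ref{lmm:approach}.
\end{proof}

The conclusion does not extend to laws without full support, see Remark \ref{rem:L1}.

\section{Critical Exponents for $\alpha$-Fréchet Mean Sets}\label{sec:power}

We now take $H(x)=x^\alpha$ with $\alpha>0$.

\begin{theorem}\label{thm:intervals}\mbox{ }
\begin{enumerate}[label=(\roman*)]
\item For every Polish space $\MS$, the set $I(\MS)$ is one of $\emptyset$, $(0,a)$, $(0,a]$, $(0,\infty)$, where $0<a<\infty$.
\item For each such set $I$, there is a countable bounded Polish space $\MS$ with $I(\MS)=I$. For every $\alpha\notin I$, it carries a law with a finite nonempty $\alpha$-Fréchet mean set such that, almost surely, $d_\subset(M_n,M)=1$ for all $n$ and all tolerances. If $I\neq\emptyset$, this mean set is a singleton.
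\end{enumerate}
\end{theorem}
\begin{proof}\mbox{ }
\begin{enumerate}[label=(\roman*)]
\item For $0<\beta<\alpha$, the function $x^{\beta/\alpha}$ is concave. By Theorem \ref{thm:compare} (i), $\alpha\in I(\MS)$ implies $\beta\in I(\MS)$.
\item Given numbers $a_j>0$, choose integers $N_j\geq2$ with $D_j=(1-1/N_j)^{-1/a_j}\leq2$. Take the block space with $r=1$ in which $B_j$ consists of $N_j$ points of mutual distance $D_j$. Then
\[
\gamma_j(x^\alpha)=(1-1/N_j)D_j^\alpha-1=D_j^{\alpha-a_j}-1\,.
\]
Thus, $J=\{j\mid a_j<\alpha\}$ in Lemma \ref{lmm:block}. The choices $a_j=1/j$, $a_j=aj/(j+1)$, $a_j=a$, and $a_j=j$ give the four sets in the order listed. For $\alpha\notin I$, the set $J$ is cofinite in the first case and equal to $\N$ in the second and third.\qedhere
\end{enumerate}
\end{proof}

\begin{example}
Take the complete multipartite graph with one part of size $1$ and countably infinitely many parts of size $N\geq2$. Its vertex set with the graph distance is a block space with $r=1$ and $\gamma_j(x^\alpha)=(1-1/N)2^\alpha-1$. Hence, the strong law holds if and only if $\alpha\leq\log_2\frac N{N-1}$.
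\end{example}

\begin{remark}\mbox{ }
\begin{itemize}
\item On moments: For $\beta<\alpha$, the weight in \eqref{eq:reweight} is proportional to $g^{\beta-\alpha}$. It turns a $(\beta-1)$-moment of $P$ into an $(\alpha-1)$-moment of $P'$. So the moment conditions of \cite{schoetz22}, including the absence of a condition for exponents at most $1$, are matched exactly by the comparison.
\item On exact sample means: Restrict attention to admissible laws with full support. By Corollary \ref{cor:existence}, three properties then have a common critical exponent: existence of means, existence together with the strong law for $\epsilon_n=0$, and the strong law for all tolerances.
\end{itemize}
\end{remark}

\section{Critical Exponents of Banach Spaces}\label{sec:banach}

In a normed space, convexity of the distance allows a comparison in the opposite direction. This excludes critical exponents in $(1,\infty)$, and it is the only restriction.

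\begin{theorem}\label{thm:reverse}
Let $\MS$ be a nonempty closed convex subset of a separable Banach space. Assume \SL{H_2} for one $H_2\in\HH$ with strictly increasing derivative. Then \SL{H_1} holds for all $H_1\in\HH$.
\end{theorem}
\begin{proof}
For concave $H_1$, this follows from Theorem \ref{thm:compare} (i). Let $H_1$ be convex and assume that \SL{H_1} fails. Take a law $P$ and an escaping minimizing sequence with profile $g$ as in \eqref{eq:witness}. Let $q\in\MS$ and set $u(y)=d(y,q)-g(y)$. This function is bounded by Lemma \ref{lmm:profile} (i). For $s\in(0,1)$, the point $p_k=(1-s)q_k+sq$ lies in $\MS$ and fulfills
\[
d(y,p_k)\leq(1-s)\,d(y,q_k)+s\,d(y,q)\,.
\]
As $F(p_k)\geq\inf F=\lim_kF(q_k)$, letting $k\to\infty$ gives $\int(H_1(g+su)-H_1(g))\dl P\geq0$. Dividing by $s$ and letting $s\to0$ gives
\[
\int h_1(g)\,u\dl P\geq0\,.
\]
In both limits, the integrands are dominated by a constant times $h_1(1+d(\cdot,o))$.

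Define $P'$ by \eqref{eq:reweight}. It is $H_2$-admissible by Lemma \ref{lmm:profile} (iii). Strict convexity yields $H_2(g+u)-H_2(g)\geq h_2(g)u$, with equality only where $u=0$. Therefore,
\[
\bar w\,\Delta_{H_2,P'}(q)\geq\int h_1(g)\,u\dl P\geq0\,.
\]
Thus, $(q_k)_{k\in\N}$ is minimizing for $H_2$ and $P'$. If $q$ lies in the corresponding mean set $M'$, then $u=0$ holds $P$-almost everywhere, so that $\Delta_{H_1,P}(q)=0$ and $q\in M$. Hence, $\inf_kd(q_k,M')\geq\inf_kd(q_k,M)>0$. By Lemma \ref{lmm:approach}, this contradicts \SL{H_2}.
\end{proof}

\begin{theorem}\label{thm:banach}
A number $a\in[0,\infty]$ is the critical exponent of a separable Banach space if and only if $a\leq1$ or $a=\infty$. For every $a\in[0,1)$, there is an equivalent norm on $\ell^1$ with $I(\MS)=(0,a]$, where $(0,0]=\emptyset$.
\end{theorem}

The norms below contain a weighted $\ell^2$-term, a familiar device for counterexamples on rotundity, see \cite{smith78}. For $a>0$, a minimizing sequence can escape only if the data lie in a certain double cone around a mean. The opening angle of this cone determines for which $\alpha$ its apex can be a mean.

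\begin{proof}
If $\alpha^*>1$, then $I(\MS)$ contains an exponent larger than $1$, and Theorem \ref{thm:reverse} gives $\alpha^*=\infty$. The real line has $\alpha^*=\infty$. The space $L^1[0,1]$ has $\alpha^*=1$ by Theorem \ref{thm:L1}. The case $a\in[0,1)$ is treated in four steps:
\begin{enumerate}
\item Define the norms.
\item For $a>0$, prove the strong law for $\alpha=a$.
\item For $a>0$, disprove it for $\alpha\in(a,1)$.
\item For $a=0$, disprove it for all $\alpha>0$.
\end{enumerate}
By Theorem \ref{thm:intervals} (i), these steps show $I(\MS)=(0,a]$.

\step1 Let $\MS=\R\times\ell^1$, let $\abs{\cdot}_1$ be the usual norm of $\ell^1$, and let $e_1,e_2,\dots$ be its unit vectors. Given $\lambda_j>0$ with $\lambda_j\to0$, define for $y=(x,z)\in\MS$
\[
\abs y_0=\Big(x^2+\sum_{j=1}^\infty\lambda_j^2z_j^2\Big)^{\frac12}\,,\qquad\norm y=\max\big(\abs y_0,\abs z_1\big)\,.
\]
The norm $\norm\cdot$ is equivalent to $\abs x+\abs z_1$. For $a\in(0,1)$, fix an integer $N\geq1/a$ and set
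\[
\kappa=\sqrt{\frac{1-a}{2-a}}\,,\qquad\lambda_j=\kappa\ \text{ for }j\leq N\,,\qquad\lambda_j=\kappa/j\ \text{ for }j>N\,.
\]
For $a=0$, set $N=1$, $\lambda_1=2$, and $\lambda_j=1/j$ for $j>1$.

Let $V=\{(x,z)\mid z_j=0\text{ for all }j>N\}$. For $q\notin V$, deleting the coordinates with $j>N$ strictly decreases the distance to every point of $V$. Thus, for a law on $V$, it suffices to minimize over $V$, and all Fréchet means lie in $V$.

\step2 Let $a\in(0,1)$ and $\alpha=a$. Let $Y=(X,Z)$ have any law, and assume that there is an escaping minimizing sequence $q_k=(x_k,z^k)$. After passing to a subsequence, it converges coordinatewise to a point of $\MS$. By translating $Y$ and the sequence, we may assume that this point is $0$. We may also assume $\abs{z^k}_1\to t$. As the sequence is bounded and $\lambda_j\to0$, we have $\abs{q_k}_0\to0$. Since it does not converge in norm, $t>0$.

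For every $z\in\ell^1$, coordinatewise convergence gives $\abs{z-z^k}_1\to\abs z_1+t$. Hence, the profile is
\[
g(y)=\max\big(\abs y_0,\abs z_1+t\big)\geq\norm y\,.
\]
On the other hand, $\E[\norm Y^a-g(Y)^a]\geq0$ by Lemma \ref{lmm:profile} (ii). Therefore, $0\in M$ and $g(Y)=\norm Y$ almost surely. The latter means
\begin{equation}\label{eq:cone}
\abs Y_0\geq\abs Z_1+t\qquad\text{almost surely}\,.
\end{equation}
For real $s$ with $\abs s\leq t/2$, this implies $\norm{Y-(s,0)}=\abs{Y-(s,0)}_0\geq t/2$. The first two derivatives of $s\mapsto\abs{Y-(s,0)}_0^a$ are then bounded by a constant, so we may differentiate under the expectation:
\[
\frac{\mathrm d^2}{\mathrm ds^2}F((s,0))\Big|_{s=0}=a\,\E\Big[\abs Y_0^{a-4}\big(\abs Y_0^2-(2-a)X^2\big)\Big]\,.
\]
By \eqref{eq:cone},
\[
X^2\geq\abs Y_0^2-\kappa^2\abs Z_1^2>(1-\kappa^2)\abs Y_0^2=\frac{\abs Y_0^2}{2-a}\,.
\]
So the second derivative is negative, which contradicts $0\in M$. By \eqref{eq:witness} and Lemma \ref{lmm:approach}, $a\in I(\MS)$.

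\step3 Let $0<a<\alpha<1$. Let $\sigma$ be uniform on $\{\pm1\}$ and, independently, let $Z$ be uniform on $\{\pm e_1,\dots,\pm e_N\}$. For $\tau\in(0,1]$ and $q\in V$, set
\[
Y_\tau=\big(\sigma\sqrt{1-\kappa^2\tau^2},\ \tau Z\big)\,,\qquad G_\tau(q)=\E[\norm{Y_\tau-q}^\alpha]\,,\qquad G^0_\tau(q)=\E[\abs{Y_\tau-q}_0^\alpha]\,.
\]
Then $\norm{Y_\tau}=\abs{Y_\tau}_0=1$, $G_\tau\geq G_\tau^0$, and $G_\tau(0)=G^0_\tau(0)=1$. We claim that, for $\tau$ close to $1$,
\begin{equation}\label{eq:unique}
G_\tau(q)>1\qquad\text{for all }q\in V\setminus\{0\}\,.
\end{equation}
This is clear for $\abs q_0>2$.

Next, consider small $q$. In the Euclidean space $(V,\abs\cdot_0)$, the Hessian of $G_1^0$ at $0$ is $\alpha(\mathrm{Id}-(2-\alpha)\E[Y_1\otimes Y_1])$, where $Y_1$ means $Y_\tau$ at $\tau=1$. The eigenvalues of $\E[Y_1\otimes Y_1]$ are $1/(2-a)$ and $\kappa^2/N<\frac12$. As $\alpha>a$, the Hessian is positive definite. By continuity, there is $\delta\in(0,1)$ such that $G_\tau^0$ is strictly convex on $\{\abs q_0\leq\delta\}$ for all $\tau$ close to $1$. As $G^0_\tau$ is even, \eqref{eq:unique} holds for $0<\abs q_0\leq\delta$.

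The remaining set $\{q\in V\mid\delta\leq\abs q_0\leq2\}$ is compact. So it suffices to show $G_1(q)>1$ for all $q=(x,z)\in V\setminus\{0\}$. If $z=0$, then $\norm{Y_1-q}\geq\abs Z_1=1$, and $\abs{Y_1-q}_0>1$ on the event $\sigma x<0$. Now let $s=\abs z_1>0$ and $D=\abs{Z-z}_1$. For each $j\leq N$, one of the two numbers $\abs{\pm e_j-z}_1$ equals $1+s$, and the other is at least $1+s-2\abs{z_j}$. Hence, $D\leq1+s$ and $\E[D]\geq1+s-s/N$. With $1/N\leq\alpha$ and Bernoulli's inequality,
\[
G_1(q)\geq\E[D^\alpha]\geq(1+s)^{\alpha-1}\,\E[D]\geq\frac{1+(1-\alpha)s}{(1+s)^{1-\alpha}}>1\,.
\]
This proves \eqref{eq:unique}.

Fix such a $\tau<1$. By Step 1, the $\alpha$-Fréchet mean set of $Y_\tau$ in $\MS$ is $\{0\}$. The points $q_k=(0,(1-\tau)e_k)$, $k>N$, have norm $1-\tau$, and
\[
\norm{Y_\tau-q_k}=\big(1+\lambda_k^2(1-\tau)^2\big)^{\frac12}\xrightarrow{k\to\infty}1\,.
\]
They form a minimizing sequence that does not approach $M$. By Lemma \ref{lmm:approach}, $\alpha\notin I(\MS)$.

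\step4 Let $a=0$ and $\alpha>0$. On the plane $V$, the norm equals the Euclidean norm $\abs\cdot_0$. Let $Y=(X,Z)$ be uniform on its unit circle, so that $\abs Z_1\leq\frac12$. For $q\in V\setminus\{0\}$, Jensen's inequality and the formula for the logarithmic potential of a circle give
\[
\E[\abs{Y-q}_0^\alpha]>\exp\big(\alpha\,\E[\log\abs{Y-q}_0]\big)=\max(1,\abs q_0)^\alpha\geq1\,.
\]
Thus, $M=\{0\}$. The points $q_k=(0,\frac12e_k)$, $k>1$, have norm $\frac12$, and $\norm{Y-q_k}=(1+\lambda_k^2/4)^{1/2}\to1$. As in Step 3, $\alpha\notin I(\MS)$.
\end{proof}

\begin{remark}
In Steps 3 and 4, the exact sample means lie in the finite-dimensional space $V$ and do converge to $0$. It is the near-minimizers that fail to converge. Also, Theorem \ref{thm:banach} classifies the numbers $\alpha^*(\MS)$ only. We do not decide which open intervals $(0,a)$ with $a\leq1$ equal $I(\MS)$ for a Banach space.
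\end{remark}

\appendix
\section{Example: Medians and Means in $L^1$}\label{sec:L1}

Let $\MS=L^1[0,1]$ with its usual norm and $o=0$. This is an infinite-dimensional version of the space in \cite[Appendix A]{schoetz22}.

\begin{theorem}\label{thm:L1}
Let $H\in\HH$.
\begin{enumerate}[label=(\roman*)]
\item If $H$ is concave, then $L^1[0,1]$ fulfills \SL{H}.
\item If $H$ is not concave, then there are $c>0$ and a compactly supported law with $M=\{0\}$ such that, almost surely, for all large $n$ exact sample means exist and all of them have norm at least $c/25$.
\end{enumerate}
In particular, $I(L^1[0,1])=(0,1]$.
\end{theorem}

\subsection{Convergence of Medians}

\begin{proof}[Proof of Theorem \ref{thm:L1} (i)]
By Theorem \ref{thm:compare} (i), it suffices to treat $H(x)=x$. Let $Y$ have any law and choose a jointly measurable version $(Y(t))_{t\in[0,1]}$. By Fubini's theorem,
\[
F(q)=\int_0^1f_t(q(t))\dl t\,,\qquad f_t(u)=\E\big[\abs{Y(t)-u}-\abs{Y(t)}\big]\,.
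\]
The function $f_t$ is convex. Its minimizers form the interval $[m^-(t),m^+(t)]$ of medians of $Y(t)$, whose endpoints are measurable in $t$. Let $\delta_t(u)$ be the distance from $u$ to this interval, and let $\varphi_t(u)=f_t(u)-\min f_t$.

Choose $R$ with $\PP(\norm Y>R)\leq\frac18$ and set $r(t)=8\,\E[\abs{Y(t)}\mathbf 1_{\{\norm Y\leq R\}}]$. Then $\int_0^1r(t)\dl t\leq8R$, and Markov's inequality gives $\PP(\abs{Y(t)}>r(t))\leq\frac14$. Hence, all medians of $Y(t)$ lie in $[-r(t),r(t)]$. Outside of this interval, the slope of $f_t$ is at least $\frac12$ in absolute value. Therefore,
\begin{equation}\label{eq:L1dom}
\delta_t(u)\leq\min\big(\delta_t(u),2r(t)\big)+2\varphi_t(u)\,.
\end{equation}
As $m^\pm\in L^1[0,1]$, we have $M=\{q\mid m^-\leq q\leq m^+\}$ and
\[
F(q)-\inf F=\int_0^1\varphi_t(q(t))\dl t\,,\qquad d(q,M)=\int_0^1\delta_t(q(t))\dl t\,.
\]
Every minimizing sequence has a subsequence with $\varphi_t(q_k(t))\to0$ for almost all $t$. By convexity, $\delta_t(q_k(t))\to0$ for these $t$. Now \eqref{eq:L1dom} and dominated convergence give $d(q_k,M)\to0$ along the subsequence. Thus, $F$ has approachable minimizers, and Lemma \ref{lmm:approach} applies.
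\end{proof}

\subsection{No Convergence of Means}

\begin{proof}[Proof of Theorem \ref{thm:L1} (ii)]
The function $h$ is non-decreasing and not constant. Choose $c>0$ in the support of the measure $\mathrm dh$. Then
\begin{equation}\label{eq:strict}
H(c+s)+H(c-s)>2H(c)\qquad\text{for }0<s\leq c\,.
\end{equation}
Let $U$ be uniform on $[0,1]$ and let $\sigma$ be an independent uniform sign. Set $\xi(t)=\sigma\operatorname{sign}(t-U)$ and $Y=c\,\xi$. The support of this law is the union of two continuous images of $[0,1]$, so it is compact.

Let $K=\{q\mid\abs q\leq c\text{ almost everywhere}\}$. Truncating a function $q\notin K$ at the levels $\pm c$ strictly decreases its distance to every function with values $\pm c$. So it suffices to minimize $F$ and $F_n$ over $K$, and all minimizers lie in $K$. For $q\in K$,
\[
\norm{Y-q}=c-\langle\xi,q\rangle\,,\qquad\text{where }\langle\xi,q\rangle=\int_0^1\xi(t)q(t)\dl t\,.
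\]
By symmetry and \eqref{eq:strict}, $F(q)\geq F(0)$, with equality only if $\int_u^1q=\int_0^uq$ for almost all $u$. This forces $q=0$. Hence, $M=\{0\}$.

The set $K$ is weakly compact in $L^2[0,1]$, and $F_n$ is weakly continuous on it. Thus, exact sample means exist. Let $q$ be one of them. If $q$ equals an observation, then $\norm q=c$. Otherwise, the first-order condition on the convex set $K$ says that $q$ maximizes $\langle W,\cdot\rangle$ over $K$, where
\[
W=\sum_{i=1}^nh(\norm{Y_i-q})\,\xi_i\,.
\]
Hence, $\abs q=c$ almost everywhere on $\{W\neq0\}$.

Almost surely, the points $U_1,\dots,U_n$ cut $[0,1]$ into $n+1$ intervals. The function $W$ is constant on each of them and has a nonzero jump at each $U_i$. So it cannot vanish on two adjacent intervals, and it is nonzero on at least $\ell=\lceil n/2\rceil$ of them. The lengths of the intervals are exchangeable. Therefore, the total length of any $\ell$ prescribed intervals has the law of the order statistic $U_{(\ell)}$. The probability that some $\ell$ intervals have total length at most $1/25$ is thus at most
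\[
2^{n+1}\,\PP\big(U_{(\ell)}\leq\tfrac1{25}\big)\leq2^{n+1}\binom n\ell25^{-\ell}\leq2\Big(\frac45\Big)^n\,.
\]
This is summable, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{remark}\label{rem:L1}
For $\alpha\geq1$, every admissible law on $L^1[0,1]$ has an $\alpha$-Fréchet mean. Indeed, by the theorem of Komlós \cite{komlos67}, a bounded sequence in $L^1[0,1]$ has a subsequence whose Cesàro means converge almost everywhere to an integrable function. If the sequence is minimizing, then so are these Cesàro means, by convexity. Fatou's lemma and \eqref{eq:envelope} show that their limit is a minimizer. By Corollary \ref{cor:existence}, admissible laws with full support obey the strong law for every $\alpha>0$. By Theorem \ref{thm:L1} (ii), this fails for some compactly supported laws if $\alpha>1$.
\end{remark}

\section{Auxiliary Results}\label{sec:aux}

Let $(\MS,d)$ be Polish and $H\in\HH$. Set $\bar h(y)=1+h(1+d(y,o))$. For every $r>0$, there is $C_r<\infty$ with
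\begin{equation}\label{eq:envelope}
\abs{\cost(y,q)}\leq C_r\,\bar h(y)\qquad\text{whenever }d(q,o)\leq r\,.
\end{equation}
Indeed, the left-hand side is at most $H(r)$ if $H$ is concave. It is at most $r\,h(r+d(y,o))$ if $H$ is convex, and then the doubling condition applies.

The next lemma is standard. Its first part is a case of a theorem of Ranga Rao \cite{rao62}. Bounds like those in its second part appear in \cite{schoetz22,jaffe24}.

\begin{lemma}\label{lmm:ulln}
Let $P$ be $H$-admissible.
\begin{enumerate}[label=(\roman*)]
\item The function $F$ is continuous and bounded on bounded sets. Almost surely, $F_n\to F$ uniformly on bounded sets.
\item There is $r<\infty$ such that $F(q)>1$ whenever $d(q,o)>r$ and, almost surely, the same is true of $F_n$ for all large $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P_n$ be the empirical law of $Y_1,\dots,Y_n$.
\begin{enumerate}[label=(\roman*)]
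\item The first claim follows from \eqref{eq:envelope} and dominated convergence. Fix $r,\eta>0$. As $\MS$ is separable and $H$ is uniformly continuous on bounded intervals, $\MS$ has a countable partition into nonempty Borel sets $A_j$ on which all functions $\cost(\cdot,q)$ with $d(q,o)\leq r$ oscillate by at most $\eta$. Pick $y_j\in A_j$. For these $q$ and every $J\in\N$,
\[
\abs{F_n(q)-F(q)}\leq2\eta+C_r\sum_{j\leq J}\bar h(y_j)\abs{P_n(A_j)-P(A_j)}+C_r\int_{\bigcup_{j>J}A_j}\bar h\dl(P_n+P)\,.
\]
Let $n\to\infty$, using the classical strong law. Then let $J\to\infty$, and let $\eta\to0$ and $r\to\infty$ along sequences.
\item Choose $R>0$ such that $A=\{y\mid d(y,o)\leq R\}$ fulfills
\[
P(A)>\tfrac34\,,\qquad\int_{\MS\setminus A}h(1+d(y,o))\,P(\mathrm dy)<\tfrac12h(1)\,.
\]
Almost surely, both inequalities also hold for $P_n$ for all large $n$. Let $s=d(q,o)\geq R+1$. For $y\in A$, we have $\cost(y,q)\geq H(s-R)-H(R)$.

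If $H$ is convex, then $H(s-R)\geq(s-R-1)h(1)$, and $\cost(y,q)\geq-s\,h(1+d(y,o))$ for all $y$. So $F(q)$ and $F_n(q)$ are at least
\[
\tfrac34(s-R-1)h(1)-H(R)-\tfrac12s\,h(1)\,.
\]
If $H$ is concave, then $H(s-R)\geq H(s)-H(R)$, and $\cost(y,q)\geq-H(s)$ for all $y$. So $F(q)$ and $F_n(q)$ are at least $\frac12H(s)-2H(R)$. Both bounds tend to infinity with $s$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
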